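# The possible shapes of the minimum risk soft threshold between light and heavy noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed nonzero vector with some zero entries, observed in i.i.d. normal noise, the minimum risk soft threshold is linear in the noise standard deviation $\sigma$ as $\sigma\to0$ and quadratic as $\sigma\to\infty$. This paper determines all behavior that can occur in between, up to an absolute multiple of $\sigma$. For a nonzero vector of length $N\ge21$, the threshold stays within $3\sigma$ of a curve with three properties: it is concave in $\sigma^2$, its ratio to $\sigma$ is nondecreasing, and it has an asymptote $K\sigma^2+b$, $K>0$, that meets the universal threshold. Conversely, for every such curve we construct a vector of length $N$ whose threshold follows it within $5\sigma$ at all noise levels. The order $\sigma$ of the error is optimal. A similar classification holds for priors.

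**Keywords**

Soft threshold, minimum risk, universal threshold, Bayes

## 1 Introduction

Two rules for scaling a threshold with the noise are in common use. The universal threshold [3],
$$\lambda_{\rm univ}=\sqrt{2\log N}\,\sigma,$$
is proportional to the standard deviation, whereas Bayesian rules such as that of [1] are proportional to the variance. Jansen [5] found both scalings in the minimum risk soft threshold $\lambda(\sigma)$ of a single vector. If the vector has zero entries, then $\lambda\sim k\sigma$ for $\sigma\to0$. For $\sigma\to\infty$ one has $\lambda\sim K\sigma^2$, and experiments in [5] suggest that this law sets in at moderate noise. These limits leave open how much can be said at intermediate noise levels, uniformly over the vector and its length.

Related work treats a single noise level or particular limits. Mousavi, Maleki and Baraniuk [8] proved that the minimizer is unique. Jiang and Zhang [6] approximated the minimum risk and bounded the minimizer from below when that risk is small. Wang, Weng and Maleki [10] studied the risk of the optimally tuned lasso in heavy noise under sub-Gaussian priors. Guo, Weng and Maleki [4] located the optimal threshold for sparse signals with one nonzero magnitude in several asymptotic regimes.

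This paper describes the whole set of functions $\lambda(\sigma)$. We first show that the constants $K$ of clipped versions of a signal determine its threshold within $3\sigma$ at every noise level. This imposes three shape constraints. The main construction shows that there are no others, up to an error of $5\sigma$. In particular, for every $p\in(1,2]$ there is a vector that follows $\sigma^p$, within this error, all the way up to the universal threshold. For $N\to\infty$, the quadratic law holds uniformly over vectors exactly when $K\sigma^2/\lambda_{\rm univ}\to\infty$.

Two ideas in the proofs have classical antecedents. Level curves of positive mixtures of $e^{\theta x-sx^2/2}$ give concave boundaries in sequential analysis [7, 9]. Supporting lines are used to build power series of prescribed growth [2]. Our mixture is signed, and its weights must come from $N$ atoms of equal mass. Moreover, a match up to a constant factor is not enough, since any error in $K$ produces an error of order $\sigma^2$.

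## 2 Definitions

A *signal* is a real random variable $V$ with $P(V\ne0)>0$. No moments are assumed. With $Z$ standard normal and independent of $V$, and $\mathrm{ST}_\lambda(w)=\operatorname{sign}(w)(|w|-\lambda)_+$, the risk is
$$R(\lambda)=E\big(\mathrm{ST}_\lambda(V+\sigma Z)-V\big)^2 .$$
Its minimizer is denoted by $\lambda(\sigma)$. A nonzero vector $\boldsymbol v\in\mathbb R^N$ is identified with a uniformly chosen entry, so that $R$ is its expected average squared error. For a general prior, $R$ is the Bayes risk. We write $t=\sigma^2$ and $Q(x)=P(|V|>x)$, and $\phi,\Phi$ for the standard normal density and distribution function.

The function
$$\Psi(y)=\int_0^y u\cosh u\,du=\tfrac12(y-1)e^y+1-\tfrac12(y+1)e^{-y}$$
satisfies, for $y,h\ge0$,
$$y\Psi'(y)\ge2\Psi(y),\qquad \Psi(y+h)\ge\Psi'(y)\sinh h,\qquad \Psi(y)\ge e^y\ \text{ if } y\ge3. \tag{1}$$
The first two inequalities follow from the integral and the third from the closed form.

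For $a>0$, let $K_a$ be the unique positive solution $\kappa$ of
$$E\Psi\big(\kappa\min(|V|,a)\big)=\kappa^2\int_0^a xQ(x)\cosh(\kappa x)\,dx=1. \tag{2}$$
It is nonincreasing in $a$. For a vector and $a\ge\|\boldsymbol v\|_\infty$, Equation (2) is Equation (8) of [5], and we call its solution $K$ the *heavy noise constant* of $\boldsymbol v$. Thus $K_a$ is the heavy noise constant after clipping at $a$. Define
$$\Lambda(t)=\inf_{a>0}\big(K_at+a/2\big). \tag{3}$$

A function $c:(0,\infty)\to(0,\infty)$ is *admissible* if

* **(A1)** $c$ is concave;
* **(A2)** $\tau(t)=c(t)/\sqrt t$ is nondecreasing and unbounded.

The ratio $c(t)/t$ then decreases to a limit $K\ge0$. The function is *$N$-admissible* if, in addition,

* **(A3)** $K>0$ and $c(t)\le Kt+\dfrac{\log N}{2K}$ for all $t$.

Condition (A3) says that $c$ has an asymptote $Kt+b$ of positive slope which meets the curve $\sqrt{2t\log N}$.

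## 3 Main result

**Proposition 1** *All bounds below hold for all $\sigma>0$ simultaneously.*

*(a) Let $N\ge21$. For every nonzero $\boldsymbol v\in\mathbb R^N$ there is an $N$-admissible $c$ with $|\lambda(\sigma)-c(\sigma^2)|\le3\sigma$. Conversely, for every $N$-admissible $c$ there is a nonzero $\boldsymbol v\in\mathbb R^N$ with*
$$|\lambda(\sigma)-c(\sigma^2)|\le5\sigma .$$

*(b) For every signal there is an admissible $c$, and for every admissible $c$ there is a signal, such that $|\lambda(\sigma)-c(\sigma^2)|\le3\sigma$.*

The condition $N\ge21$ serves only to ensure $\log N\ge3$. We first prove a formula that extends the quadratic law to all noise levels.

**Proposition 2** *For every signal and every $\sigma>0$,*
$$\Lambda(\sigma^2)-3\sigma\le\lambda(\sigma)\le\Lambda(\sigma^2). \tag{4}$$

The starting point is a form of the risk derivative that also recovers the uniqueness result of [8]. Put $S(x)=Q(x)/2$ for $x>0$ and $S(x)=1-Q(-x)/2$ for $x<0$, and let
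$$H(\theta,s)=\int_0^\infty x\big[Q(x)\cosh\theta x-e^{-\theta x}\big]e^{-sx^2/2}dx=\int_{-\infty}^\infty xS(x)e^{\theta x-sx^2/2}dx. \tag{5}$$

**Lemma 1** *For $s>0$ we have $\partial H/\partial\theta>0$, and $\lambda(\sigma)/\sigma^2$ is the unique zero of $H(\cdot,1/\sigma^2)$.*

**Proof:** By scaling, take $\sigma=1$. Differentiating the risk, as in [3, 5], gives $R'(\lambda)=2E\,d(|V|)$, where
$$d(u)=\lambda\big[2-\Phi(\lambda-u)-\Phi(\lambda+u)\big]-\phi(\lambda-u)-\phi(\lambda+u).$$
We have
$$d(0)=-2\phi(\lambda)\int_0^\infty xe^{-\lambda x-x^2/2}dx,\qquad d'(u)=2\phi(\lambda)\,u\cosh(\lambda u)e^{-u^2/2}.$$
Since $E\,d(|V|)=d(0)+\int_0^\infty d'(x)Q(x)\,dx$, it follows that $R'(\lambda)=4\phi(\lambda)H(\lambda,1)$. The second form in (5) shows that $\partial H/\partial\theta>0$. The first shows that $H(0,1)<0$ and that $H(\theta,1)\to\infty$ as $\theta\to\infty$. □

**Proof of Proposition 2:**

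*Upper bound.* Let $S_a$ and $H_a$ belong to the clipped signal $\min(|V|,a)$. Then $H\ge H_a$, and $H_a(K_a,0)=0$ by (2). For $\theta=K_a+sa/2$,
$$e^{\theta x-sx^2/2}=e^{K_ax}\,e^{sx(a-x)/2}.$$
The last factor is at least one on $(0,a)$, where $xS_a(x)\ge0$. It is at most one for $x<0$, where $xS_a(x)<0$. Also, $S_a$ vanishes beyond $a$. Hence $H(\theta,s)\ge H_a(\theta,s)\ge0$, and Lemma 1 gives $\lambda(\sigma)\le K_a\sigma^2+a/2$.

*Lower bound.* By scaling, take $\sigma=1$. Put $M=\Lambda(1)$ and $T=M-3$. We may assume $T>0$, and we must show that $H(T,1)\le0$.

The function $g(\kappa,x)=\kappa^2\cosh\kappa x$ is increasing and convex in $\kappa\ge0$. For $0<a\le M$ we have $K_a\ge M-a/2>0$, so (2) gives
$$\int_0^a xQ(x)\,g(M-a/2,x)\,dx\le1. \tag{6}$$
We average this inequality over $a=A=\min(1+\xi,M)$, with $\xi$ standard exponential. The result is
$$\int_0^M xQ(x)m(x)\,dx\le1,\qquad m(x)=E\big[g(M-A/2,x)\,1_{\{A>x\}}\big].$$

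For $x<1$, Jensen's inequality and $EA\le2$ give $m(x)\ge(T+2)^2\cosh Tx$.

For $1\le x<M$, we have $P(A>x)=e^{1-x}$ and $E(A\mid A>x)\le x+1$. The number $\kappa=M-(x+1)/2$ satisfies $\kappa\ge(T+2)/2$ and $\kappa x=Tx-x^2/2+5x/2$. Jensen's inequality now gives
$$m(x)\ge e^{1-x}g(\kappa,x)\ge\tfrac18e^{1+3x/2}(T+2)^2e^{Tx-x^2/2}.$$

As $e^{5/2}>8$, in both ranges $m(x)\ge(T+2)^2\cosh(Tx)e^{-x^2/2}$. Therefore
$$\int_0^M xQ(x)\cosh(Tx)e^{-x^2/2}dx\le\frac1{(T+2)^2}. \tag{7}$$

For the remaining range, (6) with $a=M$ gives $Q(M)\Psi(M^2/2)\le1$. By (1), $Q(M)\le e^{-M^2/2}$. Substituting $x=M+u$, we obtain
$$\int_M^\infty xQ(x)\cosh(Tx)e^{-x^2/2}dx\le e^{-3M}\int_0^\infty(M+u)e^{-3u}du\le Me^{-3M}\le M^{-4}. \tag{8}$$

Finally, let $B_j=\int_0^\infty x^je^{-Tx-x^2/2}dx$. Integration by parts gives
$$B_1+TB_0=1,\qquad B_2+TB_1=B_0,\qquad B_3+TB_2=2B_1 .$$
Hence $1=(1+T^2)B_1+TB_2\le(T^2+3)B_1$. Together with (7) and (8), this yields
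$$H(T,1)\le\frac1{(T+2)^2}+\frac1{M^4}-\frac1{T^2+3}=\frac1{(T+3)^4}-\frac{4T+1}{(T^2+3)(T+2)^2}<0 .\qquad\square$$

It remains to construct a signal with a prescribed envelope $\Lambda$. Let $c$ be admissible. For $a>0$ define
$$\alpha(a)=\sup_{t>0}\frac{c(t)-a/2}{t},\qquad I(a)=a\alpha(a)=\sup_{u>0}\Big(u\,\tau(a^2/u^2)-\frac{u^2}2\Big).$$
Thus $\alpha(a)$ is the smallest slope of a line with intercept $a/2$ that lies above $c$. It will be the target value of $K_a$.

The function $\alpha$ is finite, because $c(t)\le c(1)\max(t,\sqrt t)$. It is convex, hence continuous, and it is nonincreasing with $\alpha\ge K$. By (A2), $I$ is positive, nondecreasing and unbounded.

A *supporting line at $t$* is a line $t'\mapsto\alpha_*t'+a_*/2$ that lies above $c$ and touches it at $t$. Every $t$ has one, and $a_*\ge0$ and $\alpha_*\ge K$. We write $I_*=a_*\alpha_*$ and $\tau=\tau(t)$.

**Lemma 2** *For a supporting line at $t=\sigma^2$,*
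$$\sigma\alpha_*\ge\tau/2,\qquad I_*\le\tau^2/2,\qquad \alpha(a)\le\alpha_*\ \text{ for positive } a\ge a_* . \tag{9}$$
*For $0<a<a_*$ we have $I(a)\le I_*$, and the right derivative of $\alpha$ satisfies*
$$\alpha'(a)\le-\frac{\alpha(a)^2}{2\tau^2}. \tag{10}$$

**Proof:** For $t'\ge t$ the line lies above $\tau\sqrt{t'}$, with equality at $t$. Comparing slopes gives the first inequality in (9). The second follows from $\tau=\sigma\alpha_*+a_*/(2\sigma)\ge\sqrt{2I_*}$. The third follows from the definition of $\alpha$, and it implies $I(a)\le I(a_*)\le I_*$ for $0<a<a_*$.

Let $a<a_1<a_*$. Then
$$\frac{c(t')-a_1/2}{t'}\le\alpha_*+\frac{a_*-a_1}{2t'},$$
with equality at $t'=t$. The right side is decreasing in $t'$, and the left side tends to $-\infty$ as $t'\to0$. So the supremum $\alpha(a_1)$ is attained at some $t_0\le t$. By (A2), $\alpha(a_1)\le c(t_0)/t_0\le\tau/\sqrt{t_0}$. Consequently,
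$$\alpha(a)-\alpha(a_1)\ge\frac{a_1-a}{2t_0}\ge(a_1-a)\frac{\alpha(a_1)^2}{2\tau^2}.$$
Letting $a_1\downarrow a$ proves (10). □

**Lemma 3** *For every admissible $c$ there is a signal with*
$$c(t)\le\Lambda(t)\le c(t)+3\sqrt t\qquad\text{for all }t>0 .$$
*The signal can be taken to be a vector of length $N$ if, for some $t_1>0$,*
$$c(t)=Kt+b\ \text{ for } t\ge t_1\qquad\text{and}\qquad\tau(t_1)^2\,\Psi'(2Kb)<N. \tag{11}$$

**Proof:** Under (11), use the weights $p_i=1/N$, $1\le i\le N$. Otherwise use $p_i=2^{-i}$, $i\ge1$. In both cases $q_i=\sum_{j\ge i}p_j$ satisfies $q_i\ge q_{i-1}/2$ for every index $i\ge2$.

*Step 1: construction.* We raise all entries together from zero, and freeze one whenever $K_a$ is about to fall below $\alpha(a)$. Formally, put $v_0=0$ and
$$G_i(a)=\sum_{1\le j<i}p_j\Psi\big(\alpha(a)v_j\big)+q_i\Psi\big(I(a)\big),\qquad v_i=\inf\{a>v_{i-1}:G_i(a)>1\}.$$
Each $v_i$ is finite, since $I$ is unbounded. Let $V=v_i$ with probability $p_i$, and let $v_\infty=\sup_iv_i$.

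The function $G(a)=E\Psi(\alpha(a)\min(V,a))$ is continuous for $a>0$ and agrees with $G_i$ for positive $a\in[v_{i-1},v_i]$. By continuity and the definition of $v_i$,
$$G(a)\le1\ \text{ for finite } a\in(0,v_\infty],\qquad G(v_i)=1\ \text{ if } v_i>0. \tag{12}$$

*Step 2: an entry is frozen only while enough mass remains.* We claim that, for any supporting line,
$$v_i<a_*\quad\Longrightarrow\quad q_i\,\tau^2\,\Psi'(I_*)\ge1. \tag{13}$$

If $v_i=0$, then $q_i\Psi(I(a))>1$ for some $a<a_*$. By (1) and Lemma 2, $\Psi(I(a))\le I_*\Psi'(I_*)/2\le\tau^2\Psi'(I_*)$, which gives (13).

If $v_i>0$, then $G_i(v_i)=1$, and $G_i>1$ at points arbitrarily close to the right of $v_i$. Its right derivative at $v_i$ is therefore nonnegative. With $Y=\alpha(v_i)\min(V,v_i)$, this reads
$$0\le\frac{\alpha'(v_i)}{\alpha(v_i)}\,E\big[Y\Psi'(Y)\big]+q_i\,\alpha(v_i)\,\Psi'\big(I(v_i)\big).$$
By (1) and (12), $E[Y\Psi'(Y)]\ge2$. By (10), the first term is then at most $-\alpha(v_i)/\tau^2$. Since $I(v_i)\le I_*$, (13) follows.

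*Step 3: every supporting line has $a_*\le v_i$ for some $i$.* For the weights $2^{-i}$ this follows from (13), since $q_i\to0$. For the weights $1/N$, apply (13) with $i=N$ to the line $Kt+b$ at $t_1$. By (11), this forces $v_N\ge2b$. Every supporting line has $a_*/2=c(t)-\alpha_*t\le c(t)-Kt\le b$, so $a_*\le v_N$.

If some supporting line has $a_*=0$, then $I(a)\le a\alpha_*$ for all $a$, so $v_1>0$. In every case, therefore, $v_\infty>0$, and $V$ is a signal.

*Step 4: lower bound.* Suppose $v_\infty$ is finite. For $a\ge v_\infty$, Step 3 and (9) give $\alpha(a)\le\alpha_*\le c(t)/t$ for every $t$, so $\alpha(a)=K$. Hence $G$ is constant on $[v_\infty,\infty)$.

Whether or not $v_\infty$ is finite, (12) now gives $G\le1$ everywhere. Thus $K_a\ge\alpha(a)$ for all $a$, with equality at every positive $v_i$. It follows that
$$\Lambda(t)\ge\inf_a\big(\alpha(a)t+a/2\big)\ge c(t).$$

*Step 5: upper bound.* Fix $t=\sigma^2$ and a supporting line at $t$, and put $a=a_*+\sigma$. If some $v_j$ lies in $[a_*,a]$, it is positive by Step 3. Then $K_{v_j}=\alpha(v_j)\le\alpha_*$, and so $\Lambda(t)\le c(t)+\sigma/2$.

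Otherwise, Step 3 provides a first index $j$ with $v_j>a$, and (2) gives $q_j\Psi(aK_a)\le1$. We claim that
$$aK_a\le I_*+\tau/2+5/2. \tag{14}$$
For $j=1$ this holds because $q_1=1$ and $\Psi(5/2)>1$. For $j>1$ we have $v_{j-1}<a_*$, so (13) and (1) give
$$\Psi(aK_a)\le\frac2{q_{j-1}}\le2\tau^2\Psi'(I_*)\le\Psi(I_*+\tau/2+5/2).$$
The last step uses $\sinh(\tau/2+5/2)\ge6e^{\tau/2}\ge6(e\tau/4)^2\ge2\tau^2$. This proves (14).

By (9), $I_*+\tau/2\le a\alpha_*$. Since $a\ge\sigma$, we conclude that
$$\Lambda(t)\le K_at+\frac a2\le\alpha_*t+\frac{5t}{2a}+\frac{a_*+\sigma}2\le c(t)+3\sigma.\qquad\square$$

**Proof of Proposition 1:**

*From a signal to a curve.* Take $c=\Lambda$. By Proposition 2, only admissibility needs to be checked. Concavity is immediate from (3).

The number $y(a)=aK_a$ solves $E\Psi(y\min(|V|/a,1))=1$. It is therefore at least $\Psi^{-1}(1)$ and nondecreasing in $a$, and it tends to infinity by bounded convergence. Hence
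$$\frac{\Lambda(\sigma^2)}\sigma=\inf_{u>0}\Big(\frac{y(u\sigma)}u+\frac u2\Big)$$
is positive and nondecreasing. It is also unbounded: the expression in brackets is large for $u$ near $0$ or $\infty$, uniformly in $\sigma$, and it tends to infinity with $\sigma$ uniformly for $u$ in compact subsets of $(0,\infty)$.

For a vector with heavy noise constant $K$, (3) gives
$$Kt\le\Lambda(t)\le Kt+\|\boldsymbol v\|_\infty/2. \tag{15}$$
Equations (2) and (1) give $\Psi(K\|\boldsymbol v\|_\infty)\le N\le\Psi(\log N)$. So $\|\boldsymbol v\|_\infty\le(\log N)/K$, which proves (A3).

*From a curve to a signal.* For (b), combine Lemma 3 and Proposition 2. For (a), we first lower $c$ by at most $2\sqrt t$ so that (11) holds.

For $J>0$ define the admissible function
$$U_J(t)=\begin{cases}\sqrt{2Jt},& t\le J/(2K^2),\\ Kt+J/(2K),& t\ge J/(2K^2).\end{cases} \tag{16}$$
Put $L=\log N$. Conditions (A2) and (A3) imply $c\le U_L$.

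Choose $J=(\sqrt L-1)^2$, which exceeds $1/2$ because $L\ge3$. Since $\partial U_J(t)/\partial J\le\sqrt{t/(2J)}$, we have $U_L(t)-U_J(t)\le\sqrt{2t}$. Thus $c_1=\min(c,U_J)$ is admissible, has limiting slope $K$, and satisfies $0\le c-c_1\le\sqrt{2t}$.

Next put $t_1=(J/K)^2$ and $b=c_1(t_1)-Kt_1$, so that $0\le b\le J/(2K)\le Kt_1$. Let $c_2$ equal $c_1$ up to $t_1$ and $Kt+b$ afterwards. It is concave, since the slopes of $c_1$ are at least $K$. It satisfies (A2), since $b\le Kt_1$. For $t\ge t_1$,
$$0\le c_1(t)-c_2(t)\le J/(2K)\le\sqrt t/2 .$$
Altogether, $c-2\sqrt t\le c_2\le c$.

For $c_2$ we have $\tau(t_1)\le J+1/2$ and $2Kb\le J$. With $z=\sqrt J$,
$$\tau(t_1)^2\Psi'(2Kb)\le(z^3+z/2)^2e^{z^2}<e^{z^2+2z+1}=N,$$
because $(z^3+z/2)e^{-z}\le27e^{-3}+1/(2e)<\sqrt e$. So $c_2$ satisfies (11). Lemma 3 and Proposition 2 yield a vector of length $N$ with
$$c(\sigma^2)-5\sigma\le\lambda(\sigma)\le c(\sigma^2)+3\sigma.\qquad\square$$

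## 4 The size of the error term

One might hope to follow a prescribed curve within $o(\sigma)$ when $N$ is large, or when the threshold is many standard deviations high. Neither is possible. For $T\ge1$, consider
$$c_T(t)=Tt+\min(t,1),$$
which is $N$-admissible as soon as $\log N\ge2T$.

**Proposition 3** *There is an absolute constant $\epsilon>0$ such that, for every $T\ge1$ and every signal, $|\lambda(\sigma)-c_T(\sigma^2)|\ge\epsilon\sigma$ for some $\sigma^2\in[1/2,2]$.*

**Proof:** Suppose not. Then there are signals and numbers $T_n\ge1$ for which $\theta_n(s)=s\lambda_n(s^{-1/2})$ satisfies
$$\theta_n(s)-T_n\to\gamma(s)=\min(1,s)$$
uniformly on $[1/2,2]$. By Lemma 1 and the implicit function theorem, $\theta_n$ is smooth. The mean value theorem gives $s_n\in(1/2,3/4)$ with $\theta_n'(s_n)\to1$.

Let $\mu_n$ be the probability measure with density proportional to
$$x^2S_n(x)e^{\theta_n(s_n)x-s_nx^2/2}.$$
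Differentiating $H_n(\theta_n(s),s)=0$ shows that its mean is $2\theta_n'(s_n)$, which is bounded.

On the negative axis $1/2\le S_n\le1$. Integration by parts gives
$$\theta\int_0^\infty x^3e^{-\theta x-sx^2/2}dx\le3\int_0^\infty x^2e^{-\theta x-sx^2/2}dx .$$
Hence $\int_{x<0}|x|\,d\mu_n\le6/\theta_n(s_n)$, which is bounded as well. The measures $\mu_n$ thus have bounded first absolute moments. Along a subsequence, $s_n\to s_0\le3/4$ and $\mu_n$ converges weakly to a probability measure $\mu$.

For $r>0$, let $k(u,r,x)=(e^{ux-rx^2/2}-1)/x$, extended continuously to $x=0$. This function and its derivatives in $u$ and $r$ are continuous, and bounded in $x$ locally uniformly in $(u,r)$. By (5) and Lemma 1, for $3/4<s<2$,
$$\int k\big(\theta_n(s)-\theta_n(s_n),\,s-s_n,\,x\big)\,d\mu_n(x)=0 .$$
In the limit, $W(\gamma(s)-\gamma(s_0),s-s_0)=0$, where $W(u,r)=\int k(u,r,x)\,d\mu(x)$. The function $W$ is continuously differentiable, with $\partial W/\partial u>0$. The implicit function theorem then makes $\gamma$ differentiable at $s=1$, a contradiction. □

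## 5 Consequences for the universal threshold and for Bayesian models

By (4) and (15), a vector satisfies $|\lambda(\sigma)-K\sigma^2|\le3\sigma$ once $\sigma\ge\|\boldsymbol v\|_\infty/6$. This supports the observation in [5] that quadratic behavior appears while $\sigma$ is still within the range of the coefficients. In terms of the height of the threshold, however, the law can start late.

**Proposition 4** *Let $N\ge21$.*

*(a) For every admissible $c$, some vector of length $N$ has $|\lambda(\sigma)-c(\sigma^2)|\le5\sigma$ at all $\sigma$ for which $c(\sigma^2)\le\lambda_{\rm univ}$. This applies to $c(\sigma^2)=\sigma^p$ for every $1<p\le2$.*

*(b) Let $K>0$, and let $U_J$ be as in (16). Every vector of length $N$ with heavy noise constant $K$ satisfies*
$$K\sigma^2-3\sigma\le\lambda(\sigma)\le U_{\log N}(\sigma^2).$$
*One such vector has $\lambda(\sigma)\ge U_{\log N}(\sigma^2)-5\sigma$ for all $\sigma$.*

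*(c) Let $N\to\infty$, with $K$ and $\sigma$ depending on $N$. Then $\lambda(\sigma)/(K\sigma^2)\to1$ uniformly over the vectors in (b) if and only if $K\sigma^2/\lambda_{\rm univ}\to\infty$.*

**Proof:** Write $L=\log N$.

(a) The relevant set of $t$ is either empty or an interval $(0,t_1]$ with $\tau(t_1)=\sqrt{2L}$. In the second case, replace $c$ beyond $t_1$ by a supporting line at $t_1$. The first two inequalities in (9) give (A2) and (A3) for the new curve. Apply Proposition 1(a).

(b) The envelope $\Lambda$ is $N$-admissible, so $Kt\le\Lambda(t)\le U_L(t)$, and (4) gives the bounds. For the last claim, apply Proposition 1(a) to $U_L$. The resulting vector has constant $K$, since $\lambda(\sigma)/\sigma^2\to K$.

(c) Put $\rho=K\sigma$. By (b), the ratio lies between $1-3/\rho$ and $1+L/(2\rho^2)$, so $\rho/\sqrt L\to\infty$ is sufficient. For the extremal vector in (b), the ratio is at least $1+L/(2\rho^2)-5/\rho$ if $\rho\ge\sqrt{L/2}$, and at least $(\sqrt{2L}-5)/\rho\ge2-o(1)$ otherwise. It therefore stays away from one along any subsequence on which $\rho/\sqrt L$ is bounded. □

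For priors, recall that $\lambda(\sigma)$ minimizes the Bayes risk. It differs from the average over the prior of vectorwise minimizers, which is studied in [5, Section 5].

**Proposition 5** *(a) For every signal, $\lambda(\sigma)/\sigma^2$ converges as $\sigma\to\infty$. The limit is positive if and only if $Ee^{\delta|V|}<\infty$ for some $\delta>0$.*

*(b) For every $1<p\le2$, some prior has $|\lambda(\sigma)-\sigma^p|\le3\sigma$ for all $\sigma$. There is also a prior for which $\log\lambda(\sigma)/\log\sigma$ has lower limit $1$ and upper limit $2$ as $\sigma\to\infty$.*

**Proof:** (a) By (3) and (4), the limit is $\inf_aK_a$. By monotone convergence, it is positive exactly when $E\Psi(\kappa|V|)\le1$ for some $\kappa>0$. By (1), this implies an exponential moment. Conversely, an exponential moment gives $E\Psi(\kappa|V|)\to0$ as $\kappa\to0$, by dominated convergence.

(b) The first claim is Proposition 1(b) with $c(t)=t^{p/2}$. For the second, build a continuous curve from alternating pieces: a multiple of $\sqrt t$, its tangent at the endpoint, a new multiple of $\sqrt t$, and so on. The curve is concave, and $c(t)/\sqrt t$ is nondecreasing. Make the $n$th piece so long that $\log c(\sigma^2)/\log\sigma$ ends within $1/n$ of $1$ or $2$, alternately. The curve is then admissible, and Proposition 1(b) gives a prior with $\lambda(\sigma)/c(\sigma^2)\to1$. □

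## 6 An illustration

Suppose a fraction $\varepsilon$ of the entries equals $\mu>0$ and the rest are zero. Let $J$ solve $\Psi(J)=1/\varepsilon$. Then $K_a=J/\min(a,\mu)$, and
$$\Lambda(\sigma^2)=\begin{cases}\sqrt{2J}\,\sigma,&\sigma\le\mu/\sqrt{2J},\\ J\sigma^2/\mu+\mu/2,&\sigma\ge\mu/\sqrt{2J}.\end{cases}$$
The second branch resembles the asymptotic upper bound $\sigma^2\log(2/\varepsilon)/\mu+\mu/2$ used in [4]. This envelope passes once from linear to quadratic growth, as the two limits in [5] suggest. The other shapes in Proposition 1 arise from entries of several magnitudes.

At the other extreme, the quadratic law can be exact. By Lemma 1, $\lambda(\sigma)=K\sigma^2$ for all $\sigma$ means that $H(K,s)=0$ for all $s>0$. The first integral in (5) is a Laplace transform in the variable $x^2/2$. It therefore vanishes identically if and only if
$$Q(x)=\frac{e^{-Kx}}{\cosh Kx}=\frac2{1+e^{2Kx}} .$$
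So the centered logistic distributions are the only symmetric priors with an exactly quadratic threshold. In terms of their standard deviation $\sigma_v$,
$$\lambda(\sigma)=\frac{\pi}{2\sqrt3}\,\frac{\sigma^2}{\sigma_v}\approx0.907\,\frac{\sigma^2}{\sigma_v},$$
which is close to the rule $\sigma^2/\sigma_v$ of [1].

## 7 Conclusion

The heavy noise constant of [5], computed for clipped signals, determines the minimum risk soft threshold within $3\sigma$ at every noise level (Proposition 2). The resulting shape constraints are the only ones, up to an error of order $\sigma$ (Proposition 1), and that order cannot be reduced (Proposition 3). For long vectors, the quadratic law holds uniformly only far above the universal threshold (Proposition 4).

The constants 3 and 5 have not been optimized. At common sample sizes $5\sigma$ is comparable to $\lambda_{\rm univ}$, so the statements about curves below the universal threshold are informative mainly for large $N$. The best constants remain open.
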